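\documentclass[12pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb N}
\newcommand{\CD}{{\mathcal D}}
\newcommand{\CF}{{\mathcal F}}
\newcommand{\CK}{{\mathcal K}}
\newcommand{\smid}{\mathbin{;}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{First-order logic captures learning with local access over structures of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grohe and Ritzert showed that first-order definable concepts over a structure of small degree can be learned with local access to the structure. We prove a converse: over structures of bounded degree, every isomorphism-closed family of concepts that is learnable in constant time is first-order definable with boundedly many parameters. For queries invariant under disjoint unions, which include those of modal and temporal logics, there is a gap. Such a query is either first-order definable or cannot be learned in time $o(\sqrt n)$, and every exponent between $1/2$ and $1$ occurs.
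\end{abstract}

\section{Introduction}

This paper asks which concepts can be learned by an algorithm that sees only a small part of its data. We work in the declarative framework of Grohe and Tur\'an~\cite{GT} and Grohe and Ritzert~\cite{GR}. The data form a finite relational \emph{background structure} $B$ with universe $U(B)$, and the \emph{target concept} is a function $C:U(B)^k\to\{0,1\}$. A formula $\phi(\bar x\smid\bar y)$ and a tuple $\bar v$ of \emph{parameters} define the concept $\llbracket\phi(\bar x\smid\bar v)\rrbracket^B$, which is $1$ on the tuples $\bar u$ with $B\models\phi(\bar u\smid\bar v)$. The learning algorithm receives labelled examples and has \emph{local access} to $B$: it can look up the neighbours of elements it already knows. Its hypothesis must be evaluated under the same restriction.

Grohe and Ritzert proved that first-order definable concepts are probably approximately correctly (PAC) learnable in this model. Learning and evaluation take constant time if the degree of $B$ is bounded, and polylogarithmic time if the degree is polylogarithmic. They asked what happens for other logics, among them modal and temporal ones. As an ideal, they proposed a logic that defines all feasible models and no others.

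We show that for bounded degree and constant time, this logic is first-order logic itself. One might expect the reason to be that learnable concepts are local in Gaifman's sense. This is not quite true.

\begin{example}\label{exa:mid}
Let $B$ be a path with an odd number of vertices, and let $C$ be true only at the middle vertex. Looking at a neighbourhood of fixed radius does not tell the middle vertex from the vertices next to it. Yet $C$ is easy to learn, by remembering the positive example if there is one.
\end{example}

The concept of the example is defined by the formula $x=y$ with one parameter. Our first theorem says that a bounded number of parameters always accounts for the whole difference between learnability and locality.

\subsection{Our results}

Our lower bounds hold in a model more generous than that of \cite{GR}. A \emph{probe} returns all tuples of $B$ that contain a given element, and any element may be probed. A \emph{$(t,p)$-learner} takes at most $t$ steps, each of which draws an example, asks for the label of a tuple, or probes $B$. Its hypothesis may be any randomised procedure that makes at most $p$ probes, and it must have expected error at most $1/4$. The learner knows the order $n$ of $B$, and computation is free. Section~\ref{sec:learners} has the details.

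A \emph{family} is a class of pairs $(B,C)$, of a fixed vocabulary and arity $k\ge1$, that is closed under isomorphisms. We do not assume that it comes from a logic.

\begin{theorem}\label{theo:capture}
Let $d\in\NN$, and let $\CF$ be a family whose structures have maximum degree at most $d$. Then the following are equivalent.
\begin{enumerate}
\item There are constants $t,p$ such that $\CF$ has a $(t,p)$-learner.
\item There are $q,\ell\in\NN$ such that for every $(B,C)\in\CF$ we have $C=\llbracket\phi(\bar x\smid\bar v)\rrbracket^B$ for some first-order formula $\phi$ of quantifier rank at most $q$ and some $\bar v\in U(B)^\ell$.
\item Under the uniform cost measure, $\CF$ is PAC-learnable with local access in time polynomial in $1/\epsilon$ and $\log1/\delta$, with hypotheses that can be evaluated in constant time with local access.
\end{enumerate}
\end{theorem}

The implication from (2) to (3) is due to Grohe and Ritzert, and the implication from (1) to (2) is new. Thus their algorithm is universal: whatever can be learned in constant time over structures of bounded degree can be learned by it. Note that the formula in (2) may depend on $(B,C)$.

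Theorem~\ref{theo:capture} leaves open whether slightly more time buys more. For arbitrary families it does (Example~\ref{exa:nogap}), but for a large natural class it does not. A query $Q$ is \emph{union-invariant} if its value on a tuple does not change when we add a disjoint structure. Every formula of the modal $\mu$-calculus, of CTL or of PDL defines such a query, and so does every regular path query. A class of structures is \emph{admissible} if it is closed under isomorphisms, induced substructures and disjoint unions and contains the one-element structure with empty relations. Examples are the structures, the coloured forests and the coloured planar graphs of degree at most $d$.

\begin{theorem}\label{theo:gap}
Let $\CK$ be an admissible class of bounded degree, and let $Q$ be a union-invariant query that is not first-order definable on $\CK$. Then $Q$ has no $(t,p)$-learner on $\CK$ for non-decreasing functions $t,p$ with
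\[
t(n)\cdot p(n)=o(n).
\]
\end{theorem}

So over structures of degree at most $d$, a modal fixed-point or temporal formula is either equivalent to a first-order formula, and learnable in constant time, or not learnable in time $o(\sqrt n)$. This holds although the learner knows the formula. What it cannot do is produce a hypothesis that is fast to evaluate.

The bound is tight, and there are no further gaps between exponents.

\begin{theorem}\label{theo:spectrum}
For every $\alpha\in[1/2,1]$ there is a unary union-invariant query $Q_\alpha$ with the following properties over structures of degree at most $2$.
\begin{enumerate}
\item $Q_\alpha$ has a $(\ceil{4n^\alpha},\ceil{n^\alpha})$-learner.
\item Every $(t,p)$-learner for $Q_\alpha$ has $\max\{t(n),p(n)\}\ge n^\alpha/80$ for all $n$.
\end{enumerate}
Moreover, $Q_{1/2}$ is definable in monadic second-order logic and has a $(\ceil{4n/p},p)$-learner for every $p$.
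\end{theorem}

Call the infimum of all $\alpha$ for which there is a learner with $t,p=O(n^\alpha)$ the \emph{exponent} of a query. By the last two theorems, the exponents of union-invariant queries over structures of bounded degree form exactly the set $\{0\}\cup[1/2,1]$.

When the degree is unbounded, first-order logic is no longer maximal: the parity of the degree of an element can be found with one probe. Nevertheless, we can say exactly which union-invariant queries are learnable with the polylogarithmic resources of \cite{GR}, as long as we count accesses and not computation time.

\begin{theorem}\label{theo:unbounded}
For every union-invariant query $Q$ the following are equivalent, where $d\ge2$.
\begin{enumerate}
\item Over the structures of degree at most $\log n$, the query $Q$ has a $(t,p)$-learner with $t,p\le(\log n)^{O(1)}$.
\item There is an $\eta>0$ such that, over the structures of degree at most $d$, the query $Q$ has a $(t,p)$-learner with $t,p\le d^{O(1)}n^{1/3-\eta}$.
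\item Over the structures of degree at most $d$, the query $Q$ can be evaluated exactly by a deterministic procedure with local access that makes $d^{O(1)}$ probes.
\end{enumerate}
\end{theorem}

The procedure in (3) uses no examples, and its number of probes does not depend on $n$.

\subsection{Related Work}

The positive results of \cite{GR} were extended to first-order logic with counting by van Bergerem~\cite{vB} and, with precomputation, to a weight aggregation logic by van Bergerem and Schweikardt~\cite{vBS}. There is no conflict with Theorem~\ref{theo:capture}. Within a single structure of bounded degree, a formula with counting only depends on neighbourhood types~\cite{KS}, and precomputation changes the structure that is accessed.

The closest lower bounds concern particular first-order formulas over structures of unbounded degree. Grohe, L\"oding and Ritzert~\cite{GLR} ruled out sublinear learning on ordered strings, Grienenberger and Ritzert~\cite{GrR} on trees with the ancestor relation, and van Bergerem~\cite{vB} on general structures. In all three, hypotheses are formulas. Van Bergerem, Grohe and Ritzert~\cite{vBGR} proved parameterised hardness, using disjoint copies of a structure to neutralise parameters, as we also do. We know of no earlier result that derives definability from learnability with local access.

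Property testing behaves differently, since some first-order properties of bounded degree graphs are not testable~\cite{AKP}. Gap theorems are familiar for locally checkable problems in distributed computing~\cite{CKP}. The probe complexity of those problems has a rich hierarchy of sublinear classes~\cite{RS}, but they are search problems, whereas a query has a unique answer. Union invariance is a standard route to locality in modal model theory~\cite{Otto}. There, first-order definability is the assumption and not the conclusion.

Several of our tools are borrowed. Random renaming is used against non-local probes by G\"o\"os et al.~\cite{GHLMS}. Lemma~\ref{lem:minimal} adapts the argument of Gopalan et al.~\cite{GNSTW} that a Boolean function of low sensitivity is determined by a small Hamming ball. Lemma~\ref{lem:eval} adapts to local access the construction by Nisan and Smolensky of decision trees from low-degree polynomials (see \cite{BdW}).

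\section{Background}

\subsection{Structures}

We fix a finite relational vocabulary whose arities lie between $1$ and $a$. All structures are finite. A \emph{fact} of $A$ is a relation symbol together with a tuple in that relation. Two distinct elements are \emph{adjacent} if they occur in a common fact, and degrees and distances refer to this graph. We write $A[X]$ for the substructure induced on $X$. We write $N_r(X)$ both for the set of elements at distance at most $r$ from $X$ and for the substructure it induces. Where convenient, a tuple stands for the set of its entries. If the degree is at most $d$, then $|N_r(v)|\le(d+1)^r$.

Let $\bar v\in U(B)^\ell$. Tuples $\bar u,\bar u'\in U(B)^k$ are \emph{$(r,\bar v)$-equivalent} if there is an isomorphism $f:N_r(\bar u)\to N_r(\bar u')$ with $f(\bar u)=\bar u'$ such that $f(w)=v_j\iff w=v_j$ for all $w\in N_r(\bar u)$ and $j\in[\ell]$.

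If the degree is at most $d$, each equivalence class is defined by a first-order formula of quantifier rank at most $k(d+1)^r+a$ with parameters $\bar v$. The formula quantifies the elements of the neighbourhood and lists their facts, non-facts, equalities and inequalities, including those with $\bar x$ and $\bar y$. It then says that the elements at distance less than $r$ from $\bar x$ occur in no further facts. For $\ell=0$, the same formula defines the isomorphism type of $(N_r(\bar u),\bar u)$ in all structures.

\subsection{Learners}\label{sec:learners}

A \emph{probe} at $v$ returns all facts containing $v$. One probe answers a neighbourhood query or a relation query of \cite{GR}. Conversely, a probe can be simulated by $(d+1)^{O(1)}$ such queries.

Let $t,p\ge1$ be integers. A \emph{$(t,p)$-learner for $\CF$ at order $n$} is a randomised procedure that is run on an unknown pair $(B,C)\in\CF$ with $U(B)=[n]$ and an unknown distribution $\CD$ on $[n]^k$. During \emph{training} it takes at most $t$ steps. In each step it either
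\begin{itemize}
\item receives $(\bar w,C(\bar w))$ for a fresh $\bar w\sim\CD$, or
\item asks for $C(\bar w)$ for a tuple $\bar w$ of its choice, or
\item probes an element of its choice.
\end{itemize}
It then outputs a \emph{hypothesis}. This is a randomised procedure that, given a \emph{test tuple} $\bar u$, makes at most $p$ probes and outputs a bit. The \emph{error} of the learner is the probability that this bit differs from $C(\bar u)$, taken over the training, over $\bar u\sim\CD$, and over all coin tosses. We require the error to be at most $1/4$ for all $(B,C)$ and $\CD$.

A \emph{$(t,p)$-learner for $\CF$} consists of one such procedure for each $n$, where $t$ and $p$ may be functions of $n$. A PAC-learning algorithm run with $\epsilon=\delta=1/8$ has error at most $1/4$. So lower bounds on $t$ and $p$ are lower bounds on its running time and on the time to evaluate its hypotheses.

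We use the following result.

\begin{theorem}[{\cite[Corollary~1.2, Theorems~4.3 and~5.5]{GR}}]\label{theo:GR}
Let $d,k,\ell,q\in\NN$. Over structures of degree at most $d$, the $k$-ary concepts defined by first-order formulas of quantifier rank at most $q$ with $\ell$ parameters are PAC-learnable with local access. Under the uniform cost measure, the algorithm runs in time polynomial in $1/\epsilon$ and $\log1/\delta$, and its hypotheses can be evaluated in constant time with local access.
\end{theorem}

\subsection{Queries and Boolean Functions}

A \emph{$k$-ary query} $Q$ assigns a bit $Q(A,\bar u)$ to each structure $A$ and tuple $\bar u\in U(A)^k$, and is invariant under isomorphisms. It is \emph{union-invariant} if $Q(A\uplus A',\bar u)=Q(A,\bar u)$ for all $\bar u\in U(A)^k$. A learner for $Q$ on $\CK$ is a learner for the family of pairs $(B,Q(B,\cdot))$ with $B\in\CK$.

With $A$ and $\bar u$ we associate a Boolean function on the subsets of $V:=U(A)\setminus\bar u$, namely
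\[
g_{A,\bar u}(X):=Q(A[X\cup\bar u],\bar u).
\]
Let $g$ be any Boolean function on the subsets of a finite set $V$. Its \emph{sensitivity} is the maximum, over all $X$, of the number of $w\in V$ with $g(X\triangle\{w\})\ne g(X)$. Its \emph{block sensitivity} is the maximum, over all $X$, of the number of pairwise disjoint sets $W$ with $g(X\triangle W)\neq g(X)$. We write $\deg g$ for the degree of the real multilinear polynomial that represents $g$.

\begin{theorem}[Huang~\cite{Huang}; Nisan and Szegedy~\cite{NS}]\label{theo:bool}
Every Boolean function $g$ has sensitivity at least $\sqrt{\deg g}$ and block sensitivity at most $2(\deg g)^2$.
\end{theorem}

\section{Learning in Constant Time}

In this section we prove Theorem~\ref{theo:capture}. We fix $d,t,p$ and let
\[
b:=(d+1)^p,\qquad c:=k+d+1.
\]
We also fix a pair $(B,C)$ in which $B$ has order $n$ and degree at most $d$.

A \emph{conflict} is a triple $(\bar u,\bar u',f)$ such that $C(\bar u)\ne C(\bar u')$ and $f:N_p(\bar u)\to N_p(\bar u')$ is an isomorphism with $f(\bar u)=\bar u'$. Let $M$ be the set of elements moved by $f$. The \emph{support} of the conflict is $S:=M\cup f(M)$. It is nonempty and has at most $2kb$ elements. The two neighbourhoods may overlap, and the tuples may share entries. It is important that elements fixed by $f$ do not count towards the support.

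Since $f$ is injective, none of its fixed points lies in $S$. We extend the restriction of $f$ to $M$ to a permutation of $S$, and then by the identity to a permutation $\pi$ of $U(B)$. This permutation extends $f$. For every $v$ we have
\begin{equation}\label{eq:swap}
\parbox{0.8\textwidth}{if $v\in N_{p-1}(\bar u)$ or $v\notin N_1(S)$, then $\pi$ maps the facts containing $v$ bijectively onto the facts containing $\pi(v)$.}
\end{equation}
Indeed, in the first case $\pi(v)\in N_{p-1}(\bar u')$, so the two sets of facts lie inside $N_p(\bar u)$ and $N_p(\bar u')$. In the second case $\pi$ fixes $v$ and all its neighbours.

The next lemma carries the proof. It says that a learner can resolve only a few disjoint conflicts.

\begin{lemma}\label{lem:packing}
Suppose that $(B,C)$ belongs to a family $\CF$ that has a $(t,p)$-learner at order $n$. Then every set of conflicts with pairwise disjoint supports has size at most
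\[
N_0:=(t+p+1)c+2tcb+4pkb^2.
\]
\end{lemma}

\begin{proof}
Suppose that $(\bar u_i,\bar u_i',f_i)$, for $i\in[N]$, are conflicts with pairwise disjoint supports $S_i$, where $N>N_0$. Let $\pi_i$ be the associated permutations. Note that $n\ge N$. Let $\CD$ choose $i\in[N]$ uniformly and then one of $\bar u_i,\bar u_i'$ uniformly.

We choose a uniformly random \emph{naming}, that is, a bijection $\nu:U(B)\to[n]$, and run the learner on the image of $(B,C,\CD)$ under $\nu$. Since $\CF$ is closed under isomorphisms, the error is at most $1/4$. Let $\omega$ consist of all coin tosses and of the sequence of examples, regarded as tuples of $B$. Write $\out(\nu,\omega,\bar w)$ for the output on the test tuple $\nu(\bar w)$. Let $i$ be uniform and independent of $\nu,\omega$. Then $\nu\pi_i^{-1}$ is again a uniform naming independent of $i,\omega$. Hence the error equals
\begin{equation}\label{eq:error}
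\tfrac12\Pr\big[\out(\nu,\omega,\bar u_i)\ne C(\bar u_i)\big]+\tfrac12\Pr\big[\out(\nu\pi_i^{-1},\omega,\bar u_i')\ne C(\bar u_i')\big].
\end{equation}

Consider the run with naming $\nu$ and test tuple $\bar u_i$. An element is \emph{known} once it has occurred in an example, a question, an answer or the test tuple. A \emph{guess} is an element that the hypothesis probes before it is known. The run is \emph{good} if $N_p(S_i)$ contains no guess and no element known at the end of training.

\medskip\noindent\textit{Claim 1.} If the run is good, then $\out(\nu,\omega,\bar u_i)=\out(\nu\pi_i^{-1},\omega,\bar u_i')$.

\smallskip\noindent\textit{Proof.} We show by induction on the steps that the second run receives the same information as the first. The entries of the examples and of the tuples whose label is requested lie outside $S_i$. So these tuples have the same names, and the same labels, in both runs. The test tuples have the same name, because $\nu\pi_i^{-1}(\bar u_i')=\nu(\bar u_i)$.

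Now suppose that the first run probes the name $\nu(v)$. In the second run this name denotes $\pi_i(v)$. The two answers agree whenever \eqref{eq:swap} applies to $v$. During training we have $v\notin N_p(S_i)\supseteq N_1(S_i)$. The $j$th probe of the hypothesis is at distance at most $j-1\le p-1$ from an entry of $\bar u_i$, from an element known at the end of training, or from a guess. In the first case $v\in N_{p-1}(\bar u_i)$. In the other two cases $v\notin N_1(S_i)$, because the run is good.\hfill$\lrcorner$

\medskip\noindent\textit{Claim 2.} The run is good with probability greater than $1/2$.

\smallskip\noindent\textit{Proof.} Each step makes at most $c$ elements known. So at most $tc$ elements are known at the end of training, and their $p$-neighbourhoods meet at most $tcb$ of the supports. As training is independent of $i$, they meet $S_i$ with probability at most $tcb/N$.

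Just before a guess, condition on $i$, on $\omega$, and on the run so far, including the known elements and their names. Then $\nu$ is uniform among the namings that give the known elements these names. So the guess is uniform among the unknown elements, of which there are at least $N-(t+p+1)c$. There are at most $p$ guesses, and $|N_p(S_i)|\le2kb^2$. Altogether, the run fails to be good with probability at most
\[
\frac{tcb+2pkb^2}{N-(t+p+1)c}<\frac12.
\]
This proves the claim.\hfill$\lrcorner$

\medskip
Since $C(\bar u_i)\ne C(\bar u_i')$, Claim~1 shows that one of the two events in \eqref{eq:error} occurs whenever the run is good. By Claim~2 the error exceeds $1/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:capture}]
Theorem~\ref{theo:GR} shows that (2) implies (3), and (3) implies (1) by taking $\epsilon=\delta=1/8$.

Assume (1), and let $(B,C)\in\CF$. Choose a maximal set of conflicts with pairwise disjoint supports, and let $P$ be the union of these supports. By Lemma~\ref{lem:packing} we have $|P|\le\ell:=2kbN_0$. Let $\bar v\in U(B)^\ell$ be a tuple containing all elements of $P$.

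Suppose that $\bar u$ and $\bar u'$ are $(p,\bar v)$-equivalent via $f$. If $w\in P$ or $f(w)\in P$, then $f(w)=w$. So if $C(\bar u)\ne C(\bar u')$, then $(\bar u,\bar u',f)$ is a conflict whose support avoids $P$. This contradicts maximality. Hence $C$ is constant on each $(p,\bar v)$-equivalence class. The disjunction of the formulas for the classes on which $C$ is $1$ defines $C$, and it has quantifier rank at most $q:=kb+a$.
\end{proof}

The proof treats each order $n$ separately and gives $q,\ell\le t\cdot(d+2)^{O(p)}$ for fixed $k$ and $a$. For arbitrary families, an arbitrarily slow growth of $p$ is enough to leave first-order logic.

\begin{example}\label{exa:nogap}
Let $\gamma$ be a non-decreasing unbounded function with $\gamma(n)=o(n)$. Over coloured structures of degree at most $2$, let $Q(B,v)=1$ if there is a red element at distance at most $\gamma=\gamma(|B|)$ from $v$. Then $2\gamma+1$ probes evaluate $Q$.

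Now let $B$ consist of $\floor{n/(2\gamma+3)}$ pairs of paths and some isolated elements. The two paths in a pair have $\gamma+1$ and $\gamma+2$ elements, and only their last elements are red. If $\gamma>p$, the first elements of each pair give a conflict, and these conflicts have disjoint supports. By Lemma~\ref{lem:packing}, there is no $(t,p)$-learner with constant $t$ and $p$.
\end{example}

\section{Union-Invariant Queries}

Throughout this section, $Q$ is a $k$-ary union-invariant query.

\subsection{The Gap}

We fix an admissible class $\CK$ of degree at most $d$. The first lemma turns one sensitive instance into a lower bound for learning.

\begin{lemma}\label{lem:copies}
Let $A\in\CK$ have at most $m$ elements, and let $g_{A,\bar u}$ have sensitivity at least $\sigma\ge1$. If $Q$ has a $(t,p)$-learner on $\CK$ at order $n$, then
\[
t>\frac{\floor{n/m}}{4k}\qquad\text{or}\qquad p>\frac{\sigma}{4(d+1)}.
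\]
\end{lemma}

\begin{proof}
Suppose that both inequalities fail, and let $N:=\floor{n/m}$ and $g:=g_{A,\bar u}$. Choose $X^*$ and a set $W$ of at least $\sigma$ elements such that $g(X^*\triangle\{w\})\ne g(X^*)$ for all $w\in W$. Let $A_X$ be the structure with universe $U(A)$ and the facts of $A[X\cup\bar u]$. Then $A_X\in\CK$, and $Q(A_X,\bar u)=g(X)$ by union invariance.

We choose $X_1,\ldots,X_N$ independently. With probability $1/2$ we let $X_i:=X^*$. Otherwise we let $X_i:=X^*\triangle\{w\}$ for a uniformly random $w\in W$. Let $B\in\CK$ consist of disjoint copies of $A_{X_1},\ldots,A_{X_N}$, placed at fixed positions of $[n]$ and padded with elements that occur in no fact. Let $\CD$ be uniform on the $N$ copies of $\bar u$.

A training step \emph{touches} the copies that contain the probed element or an entry of the labelled tuple. It touches at most $k$ copies. By union invariance, its answer depends only on the copies it touches. The copy $i$ that contains the test tuple is chosen independently of the training. So it is untouched with probability at least $1-kt/N\ge3/4$.

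Fix $i$, all coin tosses, the example tuples, and all $X_j$ with $j\neq i$. Whether copy $i$ is touched does not depend on $X_i$. Suppose that it is untouched. Then the hypothesis does not depend on $X_i$ either. Consider its run for $X_i=X^*$. Replacing $X^*$ by $X^*\triangle\{w\}$ changes the answer to a probe only if the probe is in copy $i$, at $w$ or at a neighbour of $w$ in $A$. So the output stays the same for all but $p(d+1)\le|W|/4$ choices of $w$, while the correct label changes. Hence the output is wrong with probability at least $\frac12\cdot\frac34$ over $X_i$.

On average over $B$, the error is at least $\frac34\cdot\frac38>\frac14$. So it exceeds $1/4$ for some $B$, a contradiction.
\end{proof}

We say that $Q$ is \emph{$r$-local on $\CK$} if $Q(A,\bar u)=Q(N_r(\bar u),\bar u)$ for all $A\in\CK$ and all $\bar u$. The second lemma shows that a failure of locality produces an instance whose sensitivity is linear in its size.

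\begin{lemma}\label{lem:minimal}
Suppose that $Q$ is not $r$-local on $\CK$. Then there are an $m>r$, a structure $A'\in\CK$ with at most $m+k$ elements, and a tuple $\bar u$ such that $g_{A',\bar u}$ has sensitivity at least $m/2$.
\end{lemma}

\begin{proof}
Choose $A\in\CK$ and $\bar u$ with $Q(A,\bar u)\ne Q(N_r(\bar u),\bar u)$. Let $g:=g_{A,\bar u}$ and $L:=N_r^A(\bar u)\setminus\bar u$. The set $L$ stays fixed from now on. The inequality
\begin{equation}\label{eq:minimal}
g(X)\ne g(X\cap L)
\end{equation}
holds for $X=U(A)\setminus\bar u$. Let $X$ be inclusion-minimal with \eqref{eq:minimal}, and let $m:=|X|$.

Let $X^\circ$ be the set of elements of $X$ that are connected to $\bar u$ in $A[X\cup\bar u]$. By union invariance, $g$ takes the same value on all sets between $X^\circ$ and $X$. So \eqref{eq:minimal} implies $X^\circ\not\subseteq L$. A shortest path in $A[X\cup\bar u]$ from $\bar u$ to an element of $X^\circ\setminus L$ has length greater than $r$. Hence $m>r$.

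By minimality, every $w\in X$ satisfies $g(X\setminus\{w\})=g((X\cap L)\setminus\{w\})$. Together with \eqref{eq:minimal}, this gives
\[
g(X\setminus\{w\})\ne g(X)\qquad\text{or}\qquad g((X\cap L)\setminus\{w\})\ne g(X\cap L).
\]
One of the two alternatives holds for at least $m/2$ elements $w$. All sets involved are subsets of $X$, so $A':=A[X\cup\bar u]$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:gap}]
If $Q$ were $r$-local on $\CK$, it would be defined on $\CK$ by a disjunction over finitely many isomorphism types of $r$-neighbourhoods. So $Q$ is not $r$-local for any $r$. Suppose that it has a $(t,p)$-learner. By Lemmas~\ref{lem:minimal} and~\ref{lem:copies}, there are infinitely many $m\ge k$ such that for all $n$,
\begin{equation}\label{eq:tradeoff}
4k\,t(n)>\floor{\frac n{2m}}\qquad\text{or}\qquad p(n)>\frac m{8(d+1)}.
\end{equation}
If $p$ is bounded, we fix such an $m$ for which the second alternative never holds, and obtain $t(n)=\Omega(n)$.

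Otherwise, for each large such $m$, let $n$ be the largest number with $p(n)\le m/(8(d+1))$. Then $n$ tends to infinity with $m$. By \eqref{eq:tradeoff},
\[
4k\,t(n+1)\ge4k\,t(n)\ge\floor{\frac n{2m}}+1\ge\frac{n+1}{2m}.
\]
Since $p(n+1)>m/(8(d+1))$, it follows that
\[
t(n+1)\,p(n+1)>\frac{n+1}{64k(d+1)}.
\]
In both cases $t\cdot p$ is not $o(n)$.
\end{proof}

\subsection{Above the Gap}

We turn to Theorem~\ref{theo:spectrum}. Let $\beta:=2-1/\alpha\in[0,1]$, so that $1+\alpha(\beta-1)=\alpha$. For $m\ge1$, let $\lambda(m):=\ceil{m^\beta/10}$. Note that $\lambda(m)\le m^\beta\le m$.

We need vectors $c^m_1,\ldots,c^m_{\lambda(m)}\in\mathbb F_2^m$ such that
\begin{equation}\label{eq:code}
\text{every nonempty subset of them has a sum of Hamming weight greater than }m/10.
\end{equation}
If $\lambda(m)=1$, we take the all-ones vector. Otherwise $m>10$, and we use the Gilbert--Varshamov argument. By Hoeffding's inequality, uniformly random vectors violate \eqref{eq:code} with probability at most $2^{m/10+1}\exp(-0.32m)<1$.

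The vocabulary consists of a binary symbol $E$ and a unary symbol $R$, whose elements we call red. Suppose that a connected component of $B$ is a directed path $v_1,\ldots,v_m$, and let $z\in\mathbb F_2^m$ record which of its elements are red. We call $v_1,\ldots,v_{\lambda(m)}$ \emph{active} and let
\[
Q_\alpha(B,v_j):=\langle c^m_j,z\rangle\qquad\text{for }j\le\lambda(m).
\]
On all other elements, $Q_\alpha$ is $0$. This query is union-invariant. For $\alpha=1/2$ it says that $v$ is the first element of a path with an odd number of red elements, which monadic second-order logic can express.

\begin{proof}[Proof of Theorem~\ref{theo:spectrum}]
For the upper bounds, the learner draws $t$ examples and stores the positive ones. The hypothesis explores the component of the test element with at most $p$ probes. If the component has at most $p$ elements, it computes $Q_\alpha$. Otherwise it outputs $1$ exactly if the test element was stored.

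A mistake can only occur on a positive element that lies in a component of size $m>p$ and was not drawn. Such a component has at most $m^\beta\le mp^{\beta-1}$ positive elements. So there are at most $np^{\beta-1}$ such elements in total. An element of probability $x$ contributes $x(1-x)^t\le1/t$ to the error. Hence the error is at most $np^{\beta-1}/t$. This proves (1), and for $\beta=0$ it proves the last assertion of the theorem.

For (2), suppose that $t,p<n^\alpha/80$. Let $m:=\ceil{n^\alpha}\le n$ and $N:=\floor{n/m}$. Let $B$ consist of $N$ directed paths with $m$ elements each, at fixed positions and with independent uniformly random colours, padded with uncoloured isolated elements. Let $\CD$ be uniform on the active elements of the $N$ paths. Their number is
\[
N\lambda(m)\ge\frac n{2m}\cdot\frac{m^\beta}{10}\ge\frac{n\,(2n^\alpha)^{\beta-1}}{20}\ge\frac{n^\alpha}{40}>2t.
\]
So with probability greater than $1/2$, the label of the test element is not seen during training.

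Fix the coin tosses, the example elements and the test element. Each training step and each probe of the hypothesis reveals the value of at most one linear form in the colours. This form is either the label of an active element or a single coordinate. The colourings that lead to a given run are exactly those that give the revealed forms their revealed values.

Consider a run in which the label of the test element is not seen. Suppose that this label, as a linear form, is in the span of the revealed forms. Restricting the dependency to the path of the test element, we find a nonempty subset of the vectors $c^m_j$ whose sum has weight at most $t+p<m/10$. This contradicts \eqref{eq:code}. So, given the run, the label is a uniformly random bit. On average over $B$ the error thus exceeds $1/4$, a contradiction.
\end{proof}

\subsection{Unbounded Degree}

To prove Theorem~\ref{theo:unbounded}, we measure $Q$ by the degrees of polynomials. Let $D(d)$ be the supremum of $\deg g_{A,\bar u}$ over all structures $A$ of maximum degree at most $d$ and all tuples $\bar u$.

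\begin{lemma}\label{lem:degree}
If $Q$ satisfies (1) or (2) of Theorem~\ref{theo:unbounded}, then $D(d)\le d^{O(1)}$.
\end{lemma}

\begin{proof}
Let $A$ have maximum degree at most $d$, and let $m:=\deg g_{A,\bar u}\ge1$. Deleting the elements outside $\bar u$ and outside some monomial of degree $m$ preserves the coefficient of that monomial. So we may assume that $A$ has at most $m+k$ elements. By Theorem~\ref{theo:bool}, the sensitivity of $g_{A,\bar u}$ is at least $\sqrt m$.

We apply Lemma~\ref{lem:copies} to the class of all structures of degree at most $d$. It shows that every $(t,p)$-learner at an order $n\ge\ceil{\sqrt m}(m+k)$ satisfies
\[
\sqrt m<4(k+d+1)\max\{t,p\}.
\]
Under (1), we take $n:=2^dm(m+k)$, so that $d\le\log n$, and obtain $\sqrt m\le(d+\log m)^{O(1)}$. Under (2), we may assume $\eta<1/3$. We take $n:=\ceil{\sqrt m}(m+k)$ and obtain $\sqrt m\le d^{O(1)}m^{1/2-3\eta/2}$. In both cases $m\le d^{O(1)}$.
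\end{proof}

It remains to turn a bound on $D(d)$ into a procedure with local access. The usual construction of a decision tree reads all variables of some monomials of top degree. Here the variables stand for elements that we have not reached and that need not exist in $B$. We therefore inspect only the places where such elements could be attached.

\begin{lemma}\label{lem:eval}
If $D:=D(d)$ is finite, then over structures of degree at most $d$ the query $Q$ can be evaluated deterministically, with local access, by at most $k+2d^2D^4$ probes.
\end{lemma}

\begin{figure}[t]
\textbf{Algorithm} $\mathfrak E$
\begin{algorithmic}[1]
\Require Tuple $\bar u$, local access to $B$
\State probe the entries of $\bar u$; $K\gets\bar u$; $Y\gets\emptyset$
\For{$h=D,D-1,\ldots,1$}
\State choose a maximal set of $h$-critical extensions with disjoint bases
\State add all elements of these bases to $Y$
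\State probe all neighbours of $Y$ outside $K$ and add them to $K$
\EndFor
\State \Return $Q(B[K],\bar u)$
\end{algorithmic}
\caption{The evaluation procedure of Lemma~\ref{lem:eval}}
\label{fig:E}
\end{figure}

\begin{proof}
Let $B$ and $\bar u$ be the input. The procedure is shown in Figure~\ref{fig:E}. It maintains the set $K\supseteq\bar u$ of probed elements, so that it knows $B[K]$. It also maintains a set $Y\subseteq K$ all of whose neighbours in $B$ lie in $K$.

An \emph{extension} of $(K,Y)$ is a structure $A$ of degree at most $d$ with $K\subseteq U(A)$ and $A[K]=B[K]$ in which no element of $Z:=U(A)\setminus K$ is adjacent to $Y$. We call the elements of $Z$ \emph{new}. The \emph{base} of $A$ is the set of elements of $K$ that are adjacent to a new element. We let
\[
\mu_K(A):=\sum_{W\subseteq Z}(-1)^{|Z\setminus W|}\,Q(A[K\cup W],\bar u).
\]
This is the coefficient of the monomial $Z$ in the polynomial representing $W\mapsto Q(A[K\cup W],\bar u)$. Let $K\subseteq K'\subseteq U(A)$ and $Z':=U(A)\setminus K'$. Substituting $1$ for the variables in $K'\setminus K$ gives
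\begin{equation}\label{eq:subst}
\mu_{K'}(A)=\sum_{W\subseteq K'\setminus K}\mu_K(A[K\cup W\cup Z']).
\end{equation}

An extension is \emph{$h$-critical} if it has exactly $h$ new elements and $\mu_K(A)\ne0$. Let $h\ge1$. For an $h$-critical extension, the values $Q(A[K\cup W],\bar u)$ are not all equal. By union invariance its base is therefore nonempty. The base has at most $dh$ elements. Note that line~3 needs no access to $B$.

\medskip\noindent\textit{Claim 1.} At most $2D^2$ extensions are chosen in line~3.

\smallskip\noindent\textit{Proof.} Let $A_1,\ldots,A_s$ be chosen, renamed so that their sets $Z_1,\ldots,Z_s$ of new elements are disjoint. Let $A^*$ be their union. Since the bases are disjoint, all facts of $A^*$ that contain a given element belong to a single $A_i$. So $A^*$ has degree at most $d$. For each $i$ there is a $W_i\subseteq Z_i$ with
\[
Q(A^*[K\cup W_i],\bar u)=Q(A_i[K\cup W_i],\bar u)\ne Q(B[K],\bar u).
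\]
Thus $g_{A^*,\bar u}$ has block sensitivity at least $s$, and $s\le2D^2$ by Theorem~\ref{theo:bool}.\hfill$\lrcorner$

\medskip
So each of the $D$ rounds makes at most $2D^2\cdot dD\cdot d$ probes, which gives the stated bound. For correctness, let $I(h)$ be the statement that $\mu_K(A)=0$ for all extensions $A$ of the current pair $(K,Y)$ with more than $h$ new elements. After line~1, $I(D)$ holds by the definition of $D$.

\medskip\noindent\textit{Claim 2.} If $I(h)$ holds before round $h$, then $I(h-1)$ holds after it.

\smallskip\noindent\textit{Proof.} Let $(K,Y)$ and $(K',Y')$ be the pairs before and after the round. Let $A$ be an extension of $(K',Y')$ whose set $Z'$ of new elements has size at least $h$. A fact of $A$ that contains an element of $Y\subseteq Y'$ avoids $Z'$. So it is a fact of $B[K']$, and hence lies inside $K$. It follows that all structures on the right-hand side of \eqref{eq:subst} are extensions of $(K,Y)$.

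By $I(h)$, all terms of the sum vanish, except possibly when $W=\emptyset$ and $|Z'|=h$. Suppose that this remaining term is nonzero. Then $A[K\cup Z']$ is an $h$-critical extension of $(K,Y)$. Its base is nonempty and avoids $Y'$, so it is disjoint from all chosen bases. This contradicts the maximality in line~3. Hence $\mu_{K'}(A)=0$.\hfill$\lrcorner$

\medskip
At the end, $I(0)$ holds. For every $W\subseteq U(B)\setminus K$, the structure $B[K\cup W]$ is an extension of $(K,Y)$. Applying \eqref{eq:subst} with $A=B$ and $K'=U(B)$, we obtain
\[
Q(B,\bar u)=\sum_{W\subseteq U(B)\setminus K}\mu_K(B[K\cup W])=\mu_K(B[K])=Q(B[K],\bar u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:unbounded}]
By Lemmas~\ref{lem:degree} and~\ref{lem:eval}, each of (1) and (2) implies (3). Conversely, a learner may ignore its examples and output the procedure from (3) as its hypothesis.
\end{proof}

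\section{Conclusions}

Over structures of bounded degree, the constant-time learning theorem of Grohe and Ritzert cannot be extended to any family of concepts beyond first-order logic with parameters. This remains so if we allow arbitrary hypotheses, membership queries and non-local probes. For union-invariant queries, even time $o(\sqrt n)$ gives nothing new.

Our results for unbounded degree are less complete. Theorem~\ref{theo:unbounded} bounds the number of probes and says nothing about computation time. We also do not know whether its exponent $1/3$ is optimal. By Theorem~\ref{theo:spectrum} it cannot be replaced by anything larger than $1/2$, and the loss comes from the square root in Huang's theorem.

Finally, Example~\ref{exa:nogap} shows that some assumption like union invariance is needed for a gap. It would be interesting to characterise the families that are learnable in polylogarithmic time without any such assumption.

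\end{document}
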